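\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}

\title{Bounds for the sample size needed to test $m$-dependence of a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit normal approximations for the maximum likelihood estimator (MLE) are available for data that are both $m$-dependent and Markov. We ask how many observations are needed to check that a Markov chain on $q$ states is $m$-dependent, against alternatives at Frobenius distance $\varepsilon$. For transition probabilities between $1/(2q)$ and $2/q$, and for $\varepsilon\le cq^{-1/2}$, we find the answer up to logarithmic factors for every fixed $m\ge1$. It is $q^{3/2}/\varepsilon^2$ for $m=1$ and $q^2/\varepsilon^2$ for every $m\ge2$. From $m=2$ onwards, therefore, no test gains more than a logarithmic factor over estimating the whole transition matrix by maximum likelihood. If the upper bound on the entries is relaxed to a bound on the column sums, a polynomial gap between $m=1$ and $m\ge2$ holds also for small constant $\varepsilon$.
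\end{abstract}

{\it Key words}: Maximum likelihood estimator; $m$-dependence; Markov chain; minimax testing; nilpotent matrix

\section{Introduction}

Likelihood inference for finite Markov chains goes back to \cite{AG57} and \cite{Bil61}. More recently, Stein's method has produced finite-sample bounds for the normal approximation of the MLE; see \cite{AR17} and \cite{AG21}. \cite{Ana17} obtained such a bound for sequences that are $m$-dependent and whose likelihood has a Markov factorisation. The same combination of hypotheses appears in \cite{HG22}, and its probabilistic structure was studied by \cite{AGK92} and \cite{Mat98}. For a Markov chain, $m$-dependence is an exact algebraic constraint. This paper asks how much data it takes to check it.

We first fix the notation. Let $X_0,\ldots,X_n$ be a stationary first-order Markov chain on $\{1,\ldots,q\}$ with a positive transition matrix $P$. The chain is $m$-dependent if $(X_j)_{j\le i}$ and $(X_j)_{j>i+m}$ are independent for every $i$. By the Markov property, this holds exactly when $P^{m+1}$ has identical rows. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and put
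\[
r=m+1,\qquad \Pi=q^{-1}\one\one^\top,\qquad N=(I-\Pi)P .
\]
Since $(I-\Pi)P\Pi=0$, we have $N^r=(I-\Pi)P^r$. Thus $m$-dependence means $N^r=0$.

Let $\rho_m(P)$ be the Frobenius distance from $P$ to the set of real matrices $P'$ with $P'\one=\one$ whose $r$th power has identical rows. The decomposition $P=\Pi P+N$ is orthogonal, so
\begin{equation}\label{rho}
\rho_m(P)=\inf\left\{\|N-N'\|_F:\ (N')^r=0,\ N'\one=0,\ \one^\top N'=0\right\}.
\end{equation}
Near $\Pi$, the Frobenius norm is comparable to the Fisher information metric. We work with the classes of transition matrices
\begin{align*}
\mathcal B_q&=\Big\{P:\ \tfrac1{2q}\le P(x,y)\le\tfrac2q\ \text{ for all }x,y\Big\},\\
\mathcal P_q&=\Big\{P:\ P(x,y)\ge\tfrac1{2q}\ \text{ for all }x,y,\ \text{ and all column sums are at most }2\Big\},
\end{align*}
so that $\mathcal B_q\subset\mathcal P_q$. For a class $\mathcal C$, let $n_m(\mathcal C,\varepsilon)$ be the smallest $n$ for which some test of
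\[
H_0:\ P\in\mathcal C,\ \rho_m(P)=0\qquad\text{against}\qquad H_1:\ P\in\mathcal C,\ \rho_m(P)\ge\varepsilon
\]
has both error probabilities uniformly at most $1/3$. Positive constants $c,C,c_1,C_1,\ldots$ depend only on $m$, and $q$ is always assumed large in terms of $m$.

The null hypothesis imposes of order $q^2$ constraints. A chi-squared approximation to the likelihood ratio statistic would therefore suggest that $n\asymp q/\varepsilon^2$ suffices. Such approximations can fail at singular points of a model \citep{Drt09}, and the nilpotent matrices form a singular variety. We show that the suggested rate is wrong by a power of $q$, whichever test is used. On $\mathcal B_q$, for $\varepsilon\le cq^{-1/2}$ and up to logarithmic factors, the sample size is $q^{3/2}/\varepsilon^2$ for $m=1$ and $q^2/\varepsilon^2$ for $m\ge2$.

Earlier minimax results for Markov chains include testing identity to a given chain \citep{DDG18,WK20} and estimating $P$ \citep{WK21}. The case $m=0$ is essentially independence testing in a two-way table, for which see \cite{DK16}. We know of no earlier minimax rates for $m\ge1$.

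Several of our tools come from elsewhere. The test for $m=1$ uses Taylor expansions with sample splitting, as in \cite{Nem00} and \cite{KL23}, and an orthogonalisation argument of \cite{Li16}. The lower bounds match moments as in \cite{LNS99} and \cite{WY19}. They are closest to the work of \cite{TV24}, who match moments of singular values to bound the risk of estimating Schatten norms. The main new device is available only when $m\ge2$. A large, known block of $N$ amplifies two very weak blocks, and their product cancels a low-rank part of $N^r$ exactly. A test of $m$-dependence then has to decide the rank of a matrix whose singular values lie below the noise level.

The following standard facts are Theorem 6.1.1 of \cite{Tro15} and a special case of Theorem 4.6.1 of \cite{Ver18}.

\begin{Lemma}\label{standard}
(i) Let $W_i$ be independent centred $q\times q$ matrices with $\|W_i\|\le\kappa$. If $\|\sum\E W_iW_i^\top\|\le v$ and $\|\sum\E W_i^\top W_i\|\le v$, then
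\[
\Pr\Big(\Big\|\sum W_i\Big\|\ge t\Big)\le2q\exp\Big(-\frac{t^2}{2v+2\kappa t/3}\Big).
\]
(ii) There is an absolute constant $c_0\in(0,1/4]$ such that a $d\times\lfloor c_0d\rfloor$ matrix of independent uniform signs, divided by $\sqrt d$, has all its singular values in $[1/2,2]$ with probability at least $1-2e^{-cd}$.
\end{Lemma}

Section \ref{sec:general} states the theorem and proves its upper bounds. Section \ref{sec:example} constructs the chains that give the lower bounds.

\section{The general bounds}\label{sec:general}

\begin{Theorem}\label{main}
Fix $m\ge1$, let $q$ be sufficiently large and let $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $\varepsilon\le c(\log q)^{-1/2}$, then
\[
c\,\frac{q^{3/2}}{\varepsilon^2}\le n_1(\mathcal B_q,\varepsilon)\le C\,\frac{q^{3/2}}{\varepsilon^2}\log^6(q/\varepsilon).
\]
\item[(b)] If $m\ge2$ and $\varepsilon\le cq^{-1/2}$, then
\[
c\,\frac{q^2}{\varepsilon^2\log^2q}\le n_m(\mathcal B_q,\varepsilon)\le C\,\frac{q^2}{\varepsilon^2}.
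\]
\item[(c)] If $m\ge2$ and $\varepsilon\le c$, then
\[
n_1(\mathcal P_q,\varepsilon)\le C\,\frac{q^{7/4}}{\varepsilon^2}\log^6(q/\varepsilon),\qquad
c\,\frac{q^2}{\varepsilon^2\log^3q}\le n_m(\mathcal P_q,\varepsilon)\le C\,\frac{q^2}{\varepsilon^2}.
\]
\end{itemize}
The upper bounds hold for all $\varepsilon\le1$. The lower bounds hold even if the stationary distribution is known to be uniform.
\end{Theorem}

The upper bounds need two lemmas. Let $\hat P$ be the MLE of $P$ from $\ell$ independent draws from each row, that is, the matrix of empirical frequencies. Put $\hat N=(I-\Pi)\hat P$, and let $\Sigma_0$ be the covariance matrix of $\hat N$, regarded as a vector in $\mathbb R^{q^2}$.

\begin{Lemma}\label{batches}
Let $P\in\mathcal P_q$, $\ell\ge\log q$ and $n\ge Ckq\ell$. There are $k$ statistics which, with probability at least $0.99$, coincide with $k$ independent copies of $\hat P$. Moreover,
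\[
\E\|\hat P-P\|_F^2\le\frac q\ell,\qquad \E\|\hat N-N\|^2\le\frac{C_0\log q}{\ell},\qquad \|\Sigma_0\|_F\le\frac{\|P\|_F}{\ell}.
\]
\end{Lemma}

\begin{proof}
Following \cite{Bil61}, generate the chain from independent variables $\xi_{x,j}\sim P(x,\cdot)$, where $\xi_{x,j}$ is the state that follows the $j$th visit to $x$. Each step hits a given state with conditional probability at least $1/(2q)$. By Chernoff's bound and a union bound, all $\xi_{x,j}$ with $j\le k\ell$ are observed with probability at least $0.99$. We split them into $k$ batches.

The rows of $\hat P$ are independent, and the covariance matrix of row $x$ is at most $\mathrm{diag}(P(x,\cdot))/\ell$. This gives the first and third inequalities. Also, $\hat P-P$ is a sum of $q\ell$ independent centred matrices. As the row and column sums of $P$ are at most $2$, Lemma \ref{standard}(i) applies with $\kappa=v=2/\ell$. Integrating the tail gives the second inequality.
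\end{proof}

Write $N=\sum_is_iu_iv_i^\top$ for the singular value decomposition, with $s_i>0$. The singular vectors are orthogonal to $\one$, and $s_i\le\sqrt2$ for $P\in\mathcal P_q$. Let $\Lambda$ be the set of powers of two in $[\varepsilon/(2\sqrt q),2]$, and let $J=|\Lambda|\asymp\log(q/\varepsilon)$. For $\lambda\in\Lambda$, let $U_\lambda$ and $V_\lambda$ be the orthogonal projections onto the spans of the $u_i$ and of the $v_i$ with $\lambda/2<s_i\le\lambda$. We call $\lambda$ their level, and put $o_{\lambda\mu}=\|V_\mu U_\lambda\|_F^2$. The next proof adapts the argument of \cite{Li16}.

\begin{Lemma}\label{overlap}
If $P\in\mathcal P_q$ and $\rho_1(P)\ge\varepsilon$, then $\min(\lambda,\mu)^2o_{\lambda\mu}\ge\varepsilon^2/(24J^4)$ for some $\lambda,\mu\in\Lambda$.
\end{Lemma}

\begin{proof}
Discard the singular values that belong to no level. This gives $\tilde N$ with $\|N-\tilde N\|_F\le\varepsilon/2$. If $Q$ is an orthogonal projection with $Q\one=0$, then $Q\tilde N(I-Q)$ is admissible in \eqref{rho}. Hence
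\begin{equation}\label{proj}
\frac{\varepsilon^2}4\le\|(I-Q)\tilde N\|_F^2+\|\tilde NQ\|_F^2\le\sum_\lambda\lambda^2\tr((I-Q)U_\lambda)+\sum_\mu\mu^2\tr(QV_\mu).
\end{equation}
The matrix $V_\mu U_\lambda$ has at most $4J^2o_{\lambda\mu}$ singular values above $1/(2J)$. Remove the corresponding singular directions from the range of $U_\lambda$ if $\lambda\le\mu$, and from the range of $V_\mu$ otherwise. Doing this for all pairs and passing to orthogonal complements gives projections $U'_\lambda\le U_\lambda$ and $V'_\mu\le V_\mu$ with $\|V'_\mu U'_\lambda\|\le1/(2J)$. The removed directions contribute at most $4J^2\sum\min(\lambda,\mu)^2o_{\lambda\mu}$ to \eqref{proj}.

List orthonormal bases of the ranges of all the $U'_\lambda$ and $V'_\mu$ as $e_1,e_2,\ldots$, in decreasing order of level. Their Gram matrix is at least $I/2$. The projection $p_j$ of $e_j$ on the span of its predecessors therefore satisfies $|p_j|^2\le2\sum_{i<j}\langle e_i,e_j\rangle^2$.

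The vectors $e_j-p_j$ are mutually orthogonal. Let $Q$ project onto the span of those for which $e_j$ comes from some $U'_\lambda$. For these indices $|(I-Q)e_j|\le|p_j|$, and for the others $|Qe_j|\le|p_j|$. Each inner product $\langle e_i,e_j\rangle$ is charged to the vector of smaller level. The right side of \eqref{proj} is thus at most $(4J^2+2)\sum\min(\lambda,\mu)^2o_{\lambda\mu}$, and this sum has $J^2$ terms.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
For any $m$, the function $\rho_m$ is $1$-Lipschitz. By Lemma \ref{batches} with $\ell=\lceil Cq/\varepsilon^2\rceil$, the test that rejects when $\rho_m(\hat P)>\varepsilon/2$ gives $n_m(\mathcal P_q,\varepsilon)\le Cq^2/\varepsilon^2$.

Now let $m=1$. We have $\|P\|_F\le F$, where $F=\sqrt2$ on $\mathcal B_q$ and $F=\sqrt q$ on $\mathcal P_q$. With $C_1$ large, put
\[
\ell=\big\lceil C_1J^5\sqrt{qF}/\varepsilon^2\big\rceil,\qquad \tau_0^2=1600\,C_0\log q/\ell\le1 .
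\]

\noindent\textbf{Step 1: Smooth functions that vanish under $H_0$.}
Let $\Phi_\tau(N)=\tau N(\tau^2I+N^\top N)^{-1}$. For $\lambda,\mu\in\Lambda$, set $\tau=\max(\lambda,\tau_0)$, $\tau'=\max(\mu,\tau_0)$ and
\[
A_{\lambda\mu}=\min(\tau,\tau')\,\Phi_{\tau'}(N)\Phi_\tau(N).
\]
With $g_\tau(s)=\tau s/(\tau^2+s^2)$,
\[
\|A_{\lambda\mu}\|_F^2=\min(\tau,\tau')^2\sum_{i,j}g_{\tau'}(s_j)^2g_\tau(s_i)^2\langle v_j,u_i\rangle^2\ge\frac{\lambda^2\mu^2o_{\lambda\mu}}{256\max(\tau,\tau')^2},
\]
because $g_\tau\ge\lambda/(4\tau)$ on $(\lambda/2,\lambda]$. Under $H_0$ all the $\langle v_j,u_i\rangle$ vanish, so every $A_{\lambda\mu}$ is zero. Under $H_1$, Lemma \ref{overlap} gives a pair with
\[
\|A_{\lambda\mu}\|_F^2\ge\gamma:=\frac{\varepsilon^2}{6144J^4}\min\Big(1,\frac{\varepsilon^2}{4q\tau_0^2}\Big).
\]
The choice of $\ell$ ensures that
\begin{equation}\label{snr}
\frac{\gamma\ell}F\ge c\min\Big(\frac{\varepsilon^2\ell}{J^4F},\frac{\varepsilon^4\ell^2}{J^5qF}\Big)\ge cC_1J.
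\end{equation}

\noindent\textbf{Step 2: The estimator and its bias.}
Let $b=\lceil CJ\rceil$ and take independent copies $N_0,\ldots,N_{4b}$ of $\hat N$. By Markov's inequality, $\|N_0-N\|\le\tau_0/4$ with probability at least $0.99$. We condition on such an $N_0$ from now on. The differences $D_j=N_j-N_0$ are then independent, with mean $N-N_0$, and
\begin{equation}\label{small}
(\E\|D_j\|^2)^{1/2}\le\tau_0/2 .
\end{equation}
Define
\[
S(W)=\begin{pmatrix}0&-W\\W^\top&0\end{pmatrix},\qquad \mathcal R_\tau(W)=(I+S(W)/\tau)^{-1}.
\]
As $S(W)$ is skew-symmetric, $\|\mathcal R_\tau(W)\|\le1$. The upper right block of $\mathcal R_\tau(N)$ is $\Phi_\tau(N)$. We estimate it by the upper right block of
\[
\sum_{k=0}^b\mathcal R_\tau(N_0)\prod_{j=1}^k\big(-\tau^{-1}S(D_j)\mathcal R_\tau(N_0)\big).
\]
The mean of this sum is a partial sum of the Neumann series for $\mathcal R_\tau(N)$, with error at most $4^{-b}$ in operator norm.

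Estimate $\Phi_{\tau'}(N)$ in the same way from $D_{b+1},\ldots,D_{2b}$, and substitute both estimates into $A_{\lambda\mu}$. Call the result $\hat A$, its mean $\bar A$ and its covariance matrix $\Sigma$. Since $\gamma\ge(\varepsilon/q)^C$, a large enough constant in $b$ gives
\begin{equation}\label{bias}
\|\bar A-A_{\lambda\mu}\|_F^2\le36q\,16^{-b}\le\gamma/(10^4J).
\end{equation}

\noindent\textbf{Step 3: The covariance.}
The matrix $\hat A$ is affine in each $N_j$. Its martingale decomposition therefore has the form
\[
\hat A-\bar A=\sum_{j=1}^{2b}\mathcal L_j(N_j-N),
\]
where the linear map $\mathcal L_j$ depends only on $N_1,\ldots,N_{j-1}$. It is obtained from the terms that contain $D_j$, with the later differences replaced by their mean.

Consider the term with $k$ differences from the estimate of $\Phi_\tau$ and $k'$ from that of $\Phi_{\tau'}$. The factor $\min(\tau,\tau')$ absorbs the denominator that accompanies $D_j$. By \eqref{small} and independence, this term contributes to $\mathcal L_j$ a map whose norm, with respect to $\|\cdot\|_F$, has root mean square at most $C2^{-k-k'}$. For $j\le b$, the difference $D_j$ occurs only when $k\ge j$, and $D_{b+j}$ occurs only when $k'\ge j$. Minkowski's inequality gives $\sum_j\E\|\mathcal L_j\|^2\le C$.

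Since $\Sigma=\sum_j\E[\mathcal L_j\Sigma_0\mathcal L_j^\top]$, Lemma \ref{batches} and \eqref{snr} yield, for large $C_1$,
\begin{equation}\label{cov}
\|\Sigma\|_F\le CF/\ell\le\gamma/(10^4J).
\end{equation}

\noindent\textbf{Step 4: The test.}
Build an independent copy $\hat A'$ from $D_{2b+1},\ldots,D_{4b}$, and put $T_{\lambda\mu}=\tr(\hat A^\top\hat A')$. Then
\begin{equation}\label{quad}
\E T_{\lambda\mu}=\|\bar A\|_F^2,\qquad \mathrm{Var}\,T_{\lambda\mu}\le2\|\bar A\|_F^2\|\Sigma\|_F+\|\Sigma\|_F^2 .
\end{equation}
Reject if some $T_{\lambda\mu}$ exceeds $\gamma/4$. Under $H_0$, Chebyshev's inequality with \eqref{bias} and \eqref{cov} bounds the rejection probability by $0.01/J^2$ for each of the $J^2$ pairs. Under $H_1$, one pair has $\|\bar A\|_F^2\ge\gamma/2$, and it causes rejection with probability at least $0.99$. By Lemma \ref{batches}, the test requires
\[
C(4b+1)q\ell\le CJ^6q^{3/2}F^{1/2}/\varepsilon^2
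\]
observations. The two values of $F$ give the remaining upper bounds.
\end{proof}

The comparison matrices in the definition of $\rho_m$ are allowed to have negative entries. For small $\varepsilon$ this makes no difference, and the theorem can be stated for the Hellinger distance to actual $m$-dependent chains. Let $\eta_m(P)$ be the infimum of
\[
d_H(P,P')=\Big(q^{-1}\sum_{x,y}\big(\sqrt{P(x,y)}-\sqrt{P'(x,y)}\big)^2\Big)^{1/2}
\]
over stochastic matrices $P'$ whose $r$th power has identical rows.

\begin{Corollary}
For $\varepsilon\le c/q$, parts (a) and (b) of Theorem \ref{main} hold with $\eta_m$ in place of $\rho_m$.
\end{Corollary}

\begin{proof}
Let $P\in\mathcal B_q$. If $\|P-P'\|_F$ or $d_H(P,P')$ is at most $1/(8q)$, then all entries of $P'$ lie in $[1/(4q),3/q]$. It follows that $d_H(P,P')\le\|P-P'\|_F\le4d_H(P,P')$. Thus $\rho_m\ge4\varepsilon$ implies $\eta_m\ge\varepsilon$, which in turn implies $\rho_m\ge\varepsilon$.
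\end{proof}

\begin{Remark}
For $m=0$, formula \eqref{quad} applied to $\tr(N_1^\top N_2)$ gives $n_0(\mathcal B_q,\varepsilon)\le Cq(\varepsilon^{-2}+\log q)$. The rate suggested by the chi-squared approximation is thus attained for independence when $\varepsilon\le(\log q)^{-1/2}$.
\end{Remark}

\section{Example: layered chains that are hard to test}\label{sec:example}

We construct random matrices $N$ with zero row and column sums, so that $P=\Pi+N$ is doubly stochastic. Let $G$ be $1$ or $\lceil\log q\rceil$, and put
\[
d=\Big\lfloor\frac q{2G(r+2)}\Big\rfloor,\qquad D=2dG,\qquad M=G\lfloor c_0d\rfloor\asymp q .
\]
Choose disjoint sets of states $L_0,\ldots,L_r$, called layers. Each is a copy of a set of $D$ points, divided into $G$ groups of size $2d$.

Distribute the indices $i=1,\ldots,M$ evenly among the groups. Let all the vectors $u_i,v_i\in\mathbb R^D$ be independent. Each vanishes outside the group of $i$ and equals $(\xi,-\xi)/\sqrt{2d}$ on it, with $\xi$ uniform on $\{-1,1\}^d$. Lemma \ref{standard}(ii), applied in each group, shows that with probability $1-o(1)$,
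\begin{equation}\label{sv}
\text{for every index set }\mathcal I,\quad\sum_{i\in\mathcal I}u_iv_i^\top\text{ has }|\mathcal I|\text{ non-zero singular values, all in }[\tfrac14,4].
\end{equation}

Independently, give the indices i.i.d.\ marks $(z_i,y_i,y_i')\in\mathbb R^3$. Their law is $\nu_0$ under the null prior and $\nu_1$ under the alternative prior. Call $i$ active if $(y_i,y_i')\ne(0,0)$. Let $\mathcal W$ be a space of zero-sum vectors of dimension $h\asymp q$, and let $O$ be a linear isometry of $\mathcal W$. If at most $h$ indices are active, attach to them a uniformly random orthonormal system $(w_i)$ in $\mathcal W$. Define
\begin{equation}\label{blocks}
Z=\sum_iz_iu_iv_i^\top,\qquad Y=\sum_iy_iu_iw_i^\top,\qquad Y'=\sum_iy_i'(Ow_i)v_i^\top .
\end{equation}
We obtain $N$ by adding these matrices to three disjoint blocks of a fixed matrix, provided that at most $h$ indices are active and
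\begin{equation}\label{entry}
\max_{x,y}|Z(x,y)|\le\frac G{4q},\qquad \max_{x,y}|Y(x,y)|\le\frac1{4q},\qquad \max_{x,y}|Y'(x,y)|\le\frac1{4q}.
\end{equation}
Otherwise we set $N=0$. For parameters $s,\bar z,\bar y$ and a small constant $c_1$, the assumptions are the following.
\begin{itemize}
\item[(A.1)] Whenever matrices of the form \eqref{blocks} satisfy \eqref{entry}, the resulting $\Pi+N$ is doubly stochastic and lies in $\mathcal P_q$.
\item[(A.2)] Under $\nu_0$ and $\nu_1$ we have $|z|\le\bar z\le Cs\log q$, $\E z^2\le8s^2$, $|y|,|y'|\le\bar y$ and $M\Pr(\text{active})\le h/4$.
\item[(A.3)] $s^2\le c_1G/(q\log q)$ and $\bar y^2\le c_1/(qG\log q)$.
\end{itemize}

\begin{Lemma}\label{tv}
Assume (A.1)--(A.3) and $n\ge q\log^2q$. Let $\Delta_{ijl}=\int z^iy^j(y')^l\,\mathrm d(\nu_1-\nu_0)$ and $\Gamma=C_2nG/q$, for a suitable constant $C_2$. The total variation distance between the laws of $(X_0,\ldots,X_n)$ under the two priors is at most
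\[
q\Big(\sum_{i\equiv j\equiv l\ (\mathrm{mod}\ 2)}\Gamma^{i+j+l}\Delta_{ijl}^2\Big)^{1/2}+o(1),\qquad q\to\infty .
\]
\end{Lemma}

\begin{proof}
\textbf{Step 1: Reduction to Poisson counts.}
Let $\mathbb Q_N$ be the law of independent Poisson counts with means $40nP(x,y)/q$. We show that these counts allow the trajectory to be simulated with error $o(1)$, without knowledge of $P$.

By (A.1), $P=(\Pi+P')/2$ with $P'$ doubly stochastic. The chain therefore splits into i.i.d.\ cycles, each started from the uniform law and ended with probability $1/2$ at every step. The number $V$ of visits to a given state in one cycle has $\E V=2/q$ and $\Pr(V\ge j)\le(2/q)2^{1-j}$. Hence $\E(3/2)^V\le1+4/q$. The first $n$ states lie in at most $n$ cycles. So, with probability at least $1-qe^{-4n/q}$, no state occurs among them more than $20n/q$ times.

Putting the counts of each row in random order gives a Poisson$(40n/q)$ number of independent draws from that row. With probability $1-o(1)$, every row supplies at least $20n/q$ draws. The construction in Lemma \ref{batches}, started from a uniform state, then produces the trajectory. It suffices to compare the two mixtures of $\mathbb Q_N$.

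\smallskip\noindent\textbf{Step 2: Changing one mark.}
Change the laws of the $M$ marks from $\nu_0$ to $\nu_1$, one at a time. At each change, condition on the marks and vectors of all the other indices. We claim that, outside an event of probability $q^{-2}$, at most $h/2$ of those indices are active and their sums satisfy \eqref{entry} with the bounds halved.

The number of active indices is controlled by Chernoff's bound. By Hoeffding's inequality, $\sum z_i^2\le9s^2\lfloor c_0d\rfloor$ in every group, except with probability at most $G\exp(-cd/\log^4q)$. Given such marks and the $w_i$, each entry in \eqref{blocks} is a weighted sum of independent signs. Its variance is at most $s^2/d$ for $Z$. By orthonormality of the $w_i$, it is at most $\bar y^2/(2d)$ for $Y$ and $Y'$. The claim follows from (A.3), Hoeffding's inequality and a union bound.

The remaining index adds entries of size at most $\bar z/(2d)$ to $Z$, and at most $\bar y/\sqrt{2d}$ to $Y$ and $Y'$. These are below half the bounds in \eqref{entry}. On the good event, therefore, $N=N^\circ+E$ with no truncation. Here $N^\circ$ is fixed by the conditioning, $\Pi+N^\circ\in\mathcal P_q$, and $E$ is the contribution of the remaining index. Its vector $w$ is uniform on the unit sphere of a subspace of dimension at least $h/2$, and may be taken independent of its mark.

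\smallskip\noindent\textbf{Step 3: The second moment.}
The Poisson likelihood ratios $\Psi_E=\mathrm d\mathbb Q_{N^\circ+E}/\mathrm d\mathbb Q_{N^\circ}$ satisfy
\[
\int\Psi_E\Psi_{\tilde E}\,\mathrm d\mathbb Q_{N^\circ}=\exp\Big(\sum_{x,y}\frac{40n}{1+qN^\circ(x,y)}E(x,y)\tilde E(x,y)\Big).
\]
The weights in the exponent are positive and at most $80n$. Let $\chi$ be the difference of the two conditional laws of $E$. The Cauchy--Schwarz inequality and the exponential series bound the square of the conditional total variation distance by
\begin{equation}\label{series}
\sum_{k\ge0}\frac{(80n)^k}{k!}\Big|\int E^{\otimes k}\,\mathrm d\chi\Big|^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

Let tildes denote independent copies. Because the three blocks are disjoint,
\[
\tr(E^\top\tilde E)=z\tilde z\langle u,\tilde u\rangle\langle v,\tilde v\rangle+y\tilde y\langle u,\tilde u\rangle\langle w,\tilde w\rangle+y'\tilde y'\langle w,\tilde w\rangle\langle v,\tilde v\rangle .
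\]
Consequently,
\[
\Big|\int E^{\otimes k}\,\mathrm d\chi\Big|^2=\sum_{i+j+l=k}\binom k{i,j,l}\Delta_{ijl}^2\,\E\langle u,\tilde u\rangle^{i+j}\,\E\langle v,\tilde v\rangle^{i+l}\,\E\langle w,\tilde w\rangle^{j+l}.
\]
By symmetry, a term vanishes unless $i,j,l$ have the same parity. Put $d_*=\min(d,h/2)\ge cq/G$. For even $p\le k$, the $p$th moment of each inner product is at most $(p-1)!!\,d_*^{-p/2}\le(k/d_*)^{p/2}$. The product of the three moments is thus at most $(k/d_*)^k$.

The multinomial coefficient is at most $3^k$, and $k^k/k!\le e^k$. So \eqref{series} is bounded by the sum in the lemma as soon as $\Gamma\ge240en/d_*$. Adding over the $M\le q$ changes completes the proof.
\end{proof}

The next lemma shows that the alternatives are far from $m$-dependence.

\begin{Lemma}\label{far}
Suppose that $\mathrm{rank}(N-N_*)\le M/(20r)$, that $\|N_*\|\le4s$, and that $N_*^r$ has at least $M/3$ singular values of size at least $s^r/4$. Then $\rho_m(\Pi+N)\ge c_3s\sqrt q$.
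\end{Lemma}

\begin{proof}
Let $(N')^r=0$ and $k=\lfloor M/(20r)\rfloor$. Removing the $k$ largest singular values of $N'-N$ leaves a matrix $E$ with $\|E\|\le\|N'-N\|_F/\sqrt k$. The matrices $N_*+E$ and $N'$ differ by rank at most $M/(10r)$, so $(N_*+E)^r$ has rank at most $M/10$. Therefore
\[
s^r/4\le\|(N_*+E)^r-N_*^r\|\le(4s+\|E\|)^r-(4s)^r .
\]
This forces $\|E\|\ge cs$, and hence $\|N'-N\|_F\ge cs\sqrt k$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Put $s=\varepsilon/(c_3\sqrt q)$. In each case, the null prior will be supported on $H_0$ and the alternative prior will give $H_1$ probability $1-o(1)$. A test with errors at most $1/3$ then requires total variation distance at least $1/3-o(1)$. It is enough to make the bound in Lemma \ref{tv} smaller than $1/10+o(1)$.

\medskip\noindent\textbf{Case 1:} $m=1$.
Take $G=1$, $h=d$, $O=I$ and $\mathcal W=\{(\xi,-\xi):\xi\in\mathbb R^d\}$. Place $Y$ in the block $(L_0,L_1)$ and $Y'$ in the block $(L_1,L_2)$. All other blocks are zero, and $z=0$. Under $\nu_0$, the pair $(y,y')$ is $(s,0)$ or $(0,s)$ with equal probabilities. Under $\nu_1$, it is $(s,s)$ or $(0,0)$ with equal probabilities.

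For $\varepsilon\le c(\log q)^{-1/2}$, assumptions (A.1)--(A.3) hold and $P\in\mathcal B_q$. The only possibly non-zero block of $N^2$ is
\[
YY'=\sum_iy_iy_i'u_iv_i^\top .
\]
It vanishes under the null prior. Under the alternative prior, at least $M/3$ indices have $y_i=y_i'=s$, with probability $1-o(1)$. By \eqref{sv}, Lemma \ref{far} then applies with $N_*=N$.

The moments $\Delta_{ijl}$ vanish unless $i=0$ and $j,l>0$. Parity then forces $j,l\ge2$. If $\Gamma s^2\le1/2$, Lemma \ref{tv} bounds the distance by $Cq(\Gamma s^2)^2+o(1)$. This is small enough for $n=\lfloor cq^{3/2}/\varepsilon^2\rfloor$, which proves (a).

\medskip\noindent\textbf{Case 2:} $m\ge2$.
Take $G=1$ for part (b) and $G=\lceil\log q\rceil$ for part (c). Let $h$ be a power of two in $(M/(200r),M/(100r)]$. Choose two further disjoint sets $F_1,F_2$ of $2h$ states each. Put $\iota\xi=(\xi,-\xi)/\sqrt2$ for $\xi\in\mathbb R^h$, and $\mathcal W=\iota\mathbb R^h$.

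\smallskip\noindent\emph{The matrix.}
Let $H$ be the Sylvester--Hadamard matrix of order $h$, normalised to be symmetric and orthogonal with entries $\pm h^{-1/2}$. Define the amplifying block $R$ by
\begin{align*}
\text{(b):}&\qquad a=\sqrt h/q,\qquad O=\iota H\iota^\top,\qquad R=aO;\\
\text{(c):}&\qquad a=h/q,\qquad O=I,\qquad R=a\big(I-\one\one^\top/(2h)\big).
\end{align*}
In both cases $ROw=aw$ for $w\in\mathcal W$, and the stated range of $\varepsilon$ gives
\begin{equation}\label{ratio}
s/a\le q^{-1/2}.
\end{equation}
Let $K$ be the orthogonal projection of $\mathbb R^D$ that subtracts the mean within each group, and let $K'=I-K-\one\one^\top/D$. The non-zero blocks of $N$ are
\[
\begin{array}{ll}
(L_j,L_{j+1}):\ sK\quad(0\le j<r,\ j\ne1),\qquad&(L_1,L_2):\ Z+\frac D{4q}K',\\[4pt]
(L_0,F_1):\ Y,\qquad(F_1,F_2):\ R,&(F_2,L_3):\ Y'.
\end{array}
\]

All these blocks have zero row and column sums. The entries of $R$ and $sK$ are at least $-1/(2q)$. The entries of $\frac D{4q}K'$ equal $(G-1)/(4q)$ within a group. Between groups they equal $-1/(4q)$, and there $Z$ vanishes. Thus (A.1) holds. In part (b) we have $K'=0$ and $s\le1/q$, and the entries of $R$ are $\pm1/(2q)$, so $P\in\mathcal B_q$.

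Every path of length $r$ through these blocks runs from $L_0$ to $L_r$. We have $KK'=0$, $Ku_i=u_i$ and $Kv_i=v_i$. The only possibly non-zero block of $N^r$ is therefore
\begin{equation}\label{cancel}
s^{r-3}(s^2Z+YRY')=s^{r-3}\sum_i(s^2z_i+ay_iy_i')\,u_iv_i^\top .
\end{equation}

\smallskip\noindent\emph{The marks.}
Let $L=\lceil\log_2q\rceil$ and $B=6000r$. Let $t_0,\ldots,t_L$ be the extremal points of the Chebyshev polynomial $T_L$, transported affinely to $[B,BL^2]$. Lagrange interpolation gives weights $\omega_j$ such that
\begin{equation}\label{lagrange}
f(1)=\sum_j\omega_jf(t_j)\qquad\text{whenever }\deg f\le L .
\end{equation}
The point $1$ lies to the left of all the nodes, so the weights alternate in sign. Taking for $f$ the transported $T_L$ gives
\[
\sum_j|\omega_j|\le T_L\Big(\frac{L^2+1}{L^2-1}\Big)=\frac12\Big[\Big(\frac{L+1}{L-1}\Big)^L+\Big(\frac{L-1}{L+1}\Big)^L\Big]\le5 .
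\]
Put $p_j=|\omega_j|/t_j$, $\kappa_j=1+\frac12\mathrm{sign}(\omega_j)$ and $\zeta_j=s\sqrt{t_j}$. We always take $y\ge0$ and $y'=-y$. The two laws are given below, with the remaining mass at the zero mark.
\[
\begin{array}{c|ccc}
&\text{probability}&z&y^2\\\hline
\nu_0&\kappa_jp_j&\zeta_j&s^2\zeta_j/a\\\hline
\nu_1&p_j&\zeta_j&\kappa_js^2\zeta_j/a\\
&1/2&s&0
\end{array}
\qquad(0\le j\le L).
\]
Under either law, $\E z^2\le7.5s^2$ and $\Pr(\text{active})\le7.5/B\le h/(4M)$. We may take $\bar z=s\sqrt B\,L$ and, by \eqref{ratio},
\begin{equation}\label{weak}
\bar y^2=\frac{3s^2\bar z}{2a}\le\frac{\bar z^2}{L\sqrt q}\le Cq^{-3/2}\log q .
\end{equation}
Hence (A.2) and (A.3) hold.

\smallskip\noindent\emph{The hypotheses.}
Under the null prior, every term of \eqref{cancel} vanishes, so the chain is exactly $m$-dependent. Under the alternative prior, let $\mathcal I=\{i:z_i=s\}$. With probability $1-o(1)$, there is no truncation, \eqref{sv} holds, $|\mathcal I|\ge M/3$, and at most $h/2$ indices are active.

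Let $N_*$ consist of the blocks $sK$, together with $s\sum_{i\in\mathcal I}u_iv_i^\top$ in the block $(L_1,L_2)$. Then $\|N_*\|\le4s$, the non-zero block of $N_*^r$ is $s^r\sum_{i\in\mathcal I}u_iv_i^\top$, and
\[
\mathrm{rank}(N-N_*)\le G+3h/2+2h\le5h\le M/(20r).
\]
Lemma \ref{far} gives $\rho_m(P)\ge\varepsilon$.

\smallskip\noindent\emph{The moments.}
Only even values of $j+l$ occur in Lemma \ref{tv}. If $j+l=0$, then $i$ is even. We have $\Delta_{000}=0$ and, by \eqref{lagrange},
\[
\Delta_{2k,0,0}=\tfrac12s^{2k}\Big(1-\sum_{j=0}^L\omega_jt_j^{k-1}\Big)=0,\qquad1\le k\le L+1 .
\]
If $j+l=2$, then $\Delta_{ijl}=0$ for every $i$. Indeed, at each value of $z$, the product of the probability and $y^2$ is the same under the two laws. For all other terms we use $|\Delta_{ijl}|\le2\bar z^{\,i}\bar y^{\,j+l}$.

Choose
\[
n=\Big\lfloor\frac{cq^2}{\varepsilon^2G\log^2q}\Big\rfloor
\]
with $c$ so small that $\Gamma\bar z^2\le1/4$. Then $\Gamma\bar y^2\le1/(L\sqrt q)$ by \eqref{weak}. Lemma \ref{tv} bounds the total variation distance by
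\[
Cq\big[(\Gamma\bar z^2)^L+(\Gamma\bar y^2)^2\big]+o(1)\le C(q^{-1}+L^{-2})+o(1)=o(1).
\]
The two choices of $G$ give the lower bounds in (b) and (c).
\end{proof}

\noindent\textbf{\textit{Remarks.}} Theorem \ref{main} leaves the logarithmic factors undetermined. It also leaves open the exact exponent for $m=1$ on $\mathcal P_q$, and the rate for $m\ge2$ on $\mathcal B_q$ when $\varepsilon$ is much larger than $q^{-1/2}$. Separation in total variation is not covered, because a sparse perturbation of small total mass can have large singular values, and Lemma \ref{far} then gives no information. Chains of higher order are a further natural case.

\end{document}
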